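# Paid Prioritization with Content Provider Boycotts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Internet service provider (ISP) who sells fast lanes to competing content providers (CPs) can charge each CP what he would lose by being the only one to refuse. We ask how much of this revenue survives if the CPs may settle on any equilibrium, including one in which several refuse together. We use the multi-purchasing model of Naghizadeh, Joe-Wong and Chiang, extended to arbitrary tastes and up to $K$ subscriptions per user. Subscription fees are fixed, prioritization fees are lump sums, and there is no throttling. When the CPs share a business model up to scale, the worst-case answer is exactly the fraction $H_K/K$, where $H_K=1+\frac12+\dots+\frac1K$. The ISP can secure this fraction by committing to random confidential fees, and there are markets in which no scheme secures more. Within the same class, we characterize the business models under which she loses nothing, whatever the tastes. For ad-funded CPs and dual-purchasing users, the condition is that a secondary user be worth at most half as much as a primary user.

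## I. Introduction

Paid prioritization lets an ISP charge CPs for better quality of service (QoS). Its supporters argue that these payments finance new infrastructure. The argument presumes that CPs will pay, although much of what a fast lane earns for one CP is taken from his competitors.

Naghizadeh, Joe-Wong and Chiang [1] study this market when users subscribe to a primary CP and possibly a secondary one. In their equilibrium, each prioritized CP pays the ISP his entire gain from the fast lane.

### A. The Question of Refusal

A CP's gain is computed on the premise that his competitors accept their own offers. With the uniform users of the main theorem of [1], the premise is harmless, because the gain does not depend on what competitors do. For other distributions it does, as the appendix of [1] notes. A fee that is worth paying when everyone else is fast may not be worth paying when everyone else is slow.

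We call an equilibrium in which some CPs refuse a *boycott*. It needs no binding agreement. We ask *when boycotts are possible, and what it costs the ISP to rule them out*. We find that multi-purchasing is decisive.

### B. Our Contributions

Throughout, subscription fees are fixed, default traffic is not slowed, and prioritization fees are lump sums. The first three contributions assume that the CPs share a business model up to scale (Assumption 1). They place no restriction on the number of CPs or on tastes.

**The exact cost of ruling out boycotts** (Theorem 1). Suppose users hold at most $K$ subscriptions. Using random confidential fees, the ISP can make acceptance the unique equilibrium while collecting, from each CP, a fraction of his full fee arbitrarily close to $H_K/K$. This constant is optimal for every $K$. It equals $1$ under single-purchasing and $3/4$ under dual-purchasing.

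**A characterization of boycott-proof business models** (Theorem 2, Corollary 2). The ISP loses nothing in every market if and only if one step up a user's ranking is worth weakly more at better ranks and at higher content values.

**Exact constants for dual-purchasing** (Theorem 3). For $K=2$ and common subscription and advertising rates, we find the worst-case fraction for every mix of the two revenue sources.

**Different business models and public offers** (Corollary 1, Theorem 4). Under the assumptions of [1], an arbitrarily small discount rules out boycotts for every atomless user distribution on the line. We also give guarantees that need no randomization.

**Paper organization:** Section II discusses earlier work and Section III sets up the model. Section IV states the results. Section V covers implications and limitations, Section VI works through an example, and Section VII concludes. The appendix contains the proofs.

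## II. Related Work

Choi and Kim [2] and Cheng et al. [3] study prioritization with two CPs and single-purchasing users, where the CPs can face a prisoner's dilemma. The model of [1] adds multi-purchasing in the manner of Anderson et al. [4]. To our knowledge, the effect of multi-purchasing on the ISP's worst equilibrium has not been studied.

Our problem is one of contracting with externalities [5]. Divide-and-conquer offers that eliminate unwanted equilibria are developed in [6]–[9]. The advantage of random private offers is known from Eliaz and Spiegler [10] and Halac et al. [11]. We borrow both devices. Our upper bounds adapt potential-function arguments of the kind used in [9], [12].

The sharp results in that literature rely on monotone or pairwise additive externalities, or on a potential. Our game has none of these in general. For example, take two nearly tied CPs with equal fast lanes and one single-purchasing user, and let each fee be half of what the user is worth. The leader wants to match his rival's decision and the rival wants to differ, so no pure equilibrium exists. Lin et al. [13] study how far rank-based priority games are from potential games.

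We replace the missing structure with two inequalities that hold user by user (Lemmas 1 and 2). Summing such inequalities to control all equilibria follows the smoothness method [14]. Dütting et al. [15] obtain constant-factor worst-equilibrium guarantees in a related way for team contracts with submodular rewards. Their agents contribute to a common project, whereas ours compete for rank.

## III. Model

### A. The Stakeholders

As in [1], the ISP is "she", a CP is "he", and a user is "it".

*a) CPs:* The set of CPs is $N=\{1,\dots,M\}$. $CP_j$ has a fixed subscription fee $S_j\ge0$ and advertising rate $r_j\ge0$.

*b) ISP:* The default delay is $d_0$. The ISP offers $CP_j$ a delay $d_j\in(0,d_0]$, and we call $q_j=d_0-d_j$ his *lane*. A CP who refuses keeps the default delay.

*c) Users:* There is a unit mass of users, all already connected. A user is a vector $v\in\mathbb R^M$ of content values at the default delay. The distribution of $v$ is arbitrary. The Hotelling market of [1] is the case $v_j=V-d_0-t|\xi-\frac{j-1}{M-1}|$ with $\xi\in[0,1]$.

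If the set $Z\subseteq N$ accepts, a user gives $CP_j$ the *score* $s_j(Z)=v_j+q_j\mathbf 1\{j\in Z\}$. His *rank* $\mathrm{rk}_j(Z)$ is his position in decreasing order of score, with ties broken by index. We write $Z+j$ and $Z-j$ for adding and removing $j$. A *market* specifies the CPs, the users and the lanes.

### B. The Utility Functions

*a) Users:* A user chooses an ordered list $(j_1,\dots,j_k)$ of distinct CPs, with $0\le k\le K$, to maximize
$$\sum_{p=1}^k\big(\theta_p s_{j_p}-S_{j_p}\big),\qquad 1=\theta_1>\dots>\theta_K>0.$$
The case $K=2$ is analyzed in [1], where a footnote suggests the general form.

*b) CPs:* A user who lists $CP_j$ in position $p$ earns him $S_j+\lambda r_j\delta_p$. Here $\lambda>0$ is the traffic rate and $1=\delta_1\ge\dots\ge\delta_K\ge0$. Let $R_j(Z)$ be his total revenue before paying the ISP.

**Assumption 1** (Common business model). *There are sizes $\alpha_j>0$ and a bounded function $h(p,s)\ge0$ such that*
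$$R_j(Z)=\alpha_j\,\mathbb E\,h\big(\mathrm{rk}_j(Z),s_j(Z)\big).$$
*The function $h$ is nonincreasing in $p$, nondecreasing and right-continuous in $s$, and zero for $p>K$.*

Under a common fee $S$, a user subscribes to its CP of rank $p\le K$ exactly when his score satisfies $\theta_ps\ge S$ (indifferent users subscribe). The assumption therefore covers three cases:

- **Common rates** $S$ and $r$. Take $\alpha_j=1$ and $h=(S+\lambda r\delta_p)\mathbf 1\{\theta_ps\ge S\}$ for $p\le K$.
- **Ad-funded CPs**, with $S_j=0$ and arbitrary $r_j>0$. Take $\alpha_j=\lambda r_j$ and $h=\delta_p\mathbf 1\{s\ge0\}$ for $p\le K$.
- **Single-purchasing**, with arbitrary rates and $S_j+\lambda r_j>0$. Replace $v_j$ by $v_j-S_j$, and take $\alpha_j=S_j+\lambda r_j$ and $h=\mathbf 1\{p=1,\,s\ge0\}$.

*c) ISP:* For $j\notin Z$, the gain from accepting is $G_j(Z)=R_j(Z+j)-R_j(Z)$. The *full fee* of $CP_j$ and the *full revenue* are
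$$\pi_j=G_j(N-j),\qquad \Pi=\sum_j\pi_j.$$
These are the largest fees at which universal acceptance is an equilibrium, and they are the payments in Theorems 1 and 3 of [1]. That paper quotes them per user. In those two theorems a CP's number of users does not depend on his rivals' decisions, so per-user and lump-sum fees are equivalent.

### C. Market Equilibrium

Decisions are made in the following order.

- The ISP commits to a *scheme*, which is a finitely supported joint distribution of signals, one for each CP. A signal specifies its recipient's fee and may carry other information.
- Each CP observes his own signal. The CPs then accept or refuse simultaneously.
- Users observe the resulting QoS and choose their lists.

*Public fees* are a scheme with a single signal profile. Fees may be negative, which lets the ISP break indifference. An equilibrium is a Bayes–Nash equilibrium, possibly mixed. The ISP's *guarantee* in a market is
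$$\Gamma=\sup_{\text{schemes}}\ \inf_{\text{equilibria}}\ \mathbb E[\text{total fees paid}].$$

For public fees we also consider *coarse correlated equilibria*. These are distributions of $Z$ under which no CP gains by committing in advance to one action. They include all Nash equilibria.

## IV. Prioritization When CPs Can Refuse

### A. The ISP's Guarantee

**Theorem 1.** *Let $K\ge1$.*

1. *In every market satisfying Assumption 1, and for every $\varepsilon>0$, there is a scheme with independent fees whose unique equilibrium is that all CPs always accept. The expected fee of each $CP_j$ is at least*
$$\frac{H_K}{K}\,\pi_j-\varepsilon.$$
2. *There is a market with $K+1$ symmetric subscription-funded CPs in which $\Pi$ equals the CPs' entire revenue and $\Gamma=\frac{H_K}{K}\Pi$. In this market the ISP cannot guarantee more by letting the signals also determine the lanes, or by posting public per-user rates for any lanes.*

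*Proof:* See Appendix C.

**Remark 1.** Up to discretization and a small discount, the scheme draws $u_j$ uniformly from $[0,1]$ and charges
$$\frac{\pi_j}{K}\big(1+u_j+\dots+u_j^{K-1}\big).$$
The ISP needs to know only $K$ and the full fees.

The loss arises as follows. Suppose $K+1$ nearly tied CPs compete for a user's $K$ subscriptions. When all accept, each of the $K$ winners would lose the user by refusing, so the ISP charges for that user $K$ times. When all refuse, only the single loser has anything to gain by accepting.

We next determine when there is no loss. Define the *stake* $\sigma(p,s)=h(p,s)-h(p+1,s)$, which is the value of holding rank $p$ rather than $p+1$. We say that $h$ has *declining stakes* if
$$\sigma(p,s)\ge\sigma(p',s')\quad\text{whenever } p\le p' \text{ and } s\ge s'.$$

**Theorem 2.** *Fix a function $h$ as in Assumption 1.*

1. *If $h$ has declining stakes, then in every market with business model $h$ and for every $\varepsilon>0$, universal acceptance is the unique coarse correlated equilibrium at the public fees $\pi_j-\varepsilon$.*
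2. *Otherwise, some market with business model $h$ and at most $K+1$ CPs has $\Gamma<\Pi$.*

*Proof:* See Appendix D.

For dual-purchasing, we can compute the worst case for each revenue mix.

**Theorem 3.** *Let $K=2$, with common rates $S,r$ and $S+\lambda r>0$. Let $\omega=\frac{S+\lambda r\delta_2}{S+\lambda r}$ be the value of a secondary user relative to a primary one. Over all numbers of CPs, tastes and lanes with $\Pi>0$,*
$$\min\frac{\Gamma}{\Pi}=\begin{cases}\dfrac{2+\omega}{2+2\omega}&\text{if } S>0,\\[2ex] \min\Big\{1,\dfrac{3}{2+2\omega}\Big\}&\text{if } S=0.\end{cases}$$
*For $S>0$, the minimum is attained by two CPs on a Hotelling line with uniform users.*

*Proof:* See Appendix E.

### B. Interpretation and Implications

*1) The Hotelling market.* We first return to the setting of [1], where the CPs may have different business models.

**Corollary 1.** *Consider the dual-purchasing Hotelling market under the parameter conditions of [1, Assumption 1], with any atomless distribution of positions and any lanes. For every $\varepsilon>0$, universal acceptance is the unique coarse correlated equilibrium at the public fees $\pi_j-\varepsilon$.*

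**Interpretation:** Under those conditions, neighboring CPs compete only for first place. A CP who drops to second place keeps the subscription. The Hotelling market of Theorem 3 violates the conditions, because its users buy one subscription before prioritization and two afterwards.

**Takeaway:** The equilibrium of [1] withstands boycotts in the parameter range studied there. It need not do so when the fast lanes are what creates multi-purchasing.

*2) The role of the business model.* Call a business model *boycott-proof* if $\Gamma\ge\Pi$ in every market with that model.

**Corollary 2.**

1. *Single-purchasing is boycott-proof.*
2. *The ad-funded model is boycott-proof if and only if the sequence $(\delta_1,\dots,\delta_K,0)$ is convex. For $K=2$, this means $\delta_2\le\frac12$.*
3. *For $K\ge2$, no model with common rates and $S>0$ is boycott-proof.*

**Interpretation:** A CP who breaks a boycott moves ahead of his rivals. A CP who refuses alone falls behind them. Declining stakes ensure that, summed over any group of CPs and adjusted for size, the first effect is at least as large as the second. Subscription fees break the comparison, since falling behind can cost a whole subscription.

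**Takeaway:** Multi-purchasing can make refusal self-enforcing. Whether it can depends on the source of the CPs' revenue.

*3) Public offers.* The ISP may be unable to randomize or to keep her fees confidential.

**Theorem 4.** *In each case below and for every $\varepsilon>0$, there are public fees under which only universal acceptance survives iterated strict dominance, and whose total is at least:*

1. *$\frac{H_{K+1}-1}{K}\,\Pi-\varepsilon$, under Assumption 1 with equal sizes;*
2. *$\frac{1}{K+1}\,\Pi-\varepsilon$, for arbitrary $S_j$ and $r_j$ and without Assumption 1, provided that for each $Z$ almost every user has a unique optimal list.*

**Interpretation:** The fraction in part 1 equals $\frac{H_K}{K}-\frac1{K+1}$. Together with Theorem 1, this shows that the worst case for equally sized CPs is $(\ln K+O(1))/K$, with or without confidentiality.

**Takeaway:** For such CPs, requiring public fees lowers the ISP's worst-case fraction by at most $1/(K+1)$.

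## V. Discussion

### A. Policy and Practical Implications

*a) Who benefits from the threat of a boycott?* Under our schemes, every CP accepts the same lane that he would accept at the full fee. Users' welfare and the infrastructure cost are unchanged. The discount is a transfer from the ISP to the CPs.

*b) Will the fees finance investment?* Suppose the lanes in the market of Theorem 1(2) must be built before offers are made, at a cost strictly between $\frac{H_K}{K}\Pi$ and $\Pi$. The investment is profitable at the full fees. Yet under every scheme it loses money in some equilibrium.

### B. Model Extensions and Future Directions

We have not determined the exact constant for public fees when $K\ge2$. For CPs with different business models and $K\ge 2$, we know only that the constant lies between $1/(K+1)$ and $H_K/K$.

Our schemes exclude fees that are contingent on rivals' decisions, which could remove the coordination problem. We also exclude binding agreements among CPs. Finally, the ratios concern fee revenue rather than profit net of costs.

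## VI. Numerical Illustration

For $K=1,2,3,4,6$, the fraction $H_K/K$ is approximately $100\%$, $75\%$, $61\%$, $52\%$ and $41\%$.

Now take the revenue parameters simulated in [1]: $S=10$, $\lambda r=11.35$ and $\theta_2=\delta_2=0.5$. Then $\omega\approx0.734$, and Theorem 3 gives a worst case of $78.8\%$.

To attain it, take two CPs and uniform users, with the illustrative values $V-d_0=19.5$, $t=1$ and $q_1=q_2=2$. A CP's revenue before paying the ISP is:

| | Rival refuses | Rival accepts |
|---|---|---|
| Refuse | 10.675 | 0 |
| Accept | 21.35 | 18.5125 |

The full fee is $18.5125$, which leaves each CP nothing. A lone acceptor gains only $10.675$, so joint refusal is a strict equilibrium. The guarantee is $29.1875$, against a full revenue of $37.025$.

## VII. Conclusion

We asked whether competing CPs can refuse paid prioritization. With lump-sum fees and single-purchasing users, an arbitrarily small discount prevents refusal, whatever the tastes. With $K$ subscriptions per user and a common business model, the ISP's worst-case share of the full revenue is exactly $H_K/K$. She keeps the full revenue in all markets precisely when stakes are declining.

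## References

[1] P. Naghizadeh, C. Joe-Wong and M. Chiang, "Paid prioritization with content competition," arXiv:2007.14574, 2020.

[2] J. P. Choi and B.-C. Kim, "Net neutrality and investment incentives," *RAND Journal of Economics*, 2010.

[3] H. K. Cheng, S. Bandyopadhyay and H. Guo, "The debate on net neutrality: A policy perspective," *Information Systems Research*, 2011.

[4] S. P. Anderson, Ø. Foros and H. J. Kind, "Hotelling competition with multi-purchasing: Time Magazine, Newsweek, or both?" CESifo Working Paper 3096, 2010.

[5] I. Segal, "Contracting with externalities," *Quarterly Journal of Economics*, 1999.

[6] I. Segal, "Coordination and discrimination in contracting with externalities: Divide and conquer?" *Journal of Economic Theory*, 2003.

[7] E. Winter, "Incentives and discrimination," *American Economic Review*, 2004.

[8] S. Bernstein and E. Winter, "Contracting with heterogeneous externalities," *American Economic Journal: Microeconomics*, 2012.

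[9] L. T. Chan, "Weight-ranked divide-and-conquer contracts," *Theoretical Economics*, 2025.

[10] K. Eliaz and R. Spiegler, "X-games," *Games and Economic Behavior*, 2015.

[11] M. Halac, E. Lipnowski and D. Rappoport, "Rank uncertainty in organizations," *American Economic Review*, 2021.

[12] S. Morris, D. Oyama and S. Takahashi, "Implementation via information design in binary-action supermodular games," *Econometrica*, 2024.

[13] Z. Lin, J. Lan, A.-T. Nguyen and Y. Kawahara, "Priority coordination games: Hodge decomposition and a sharp design limit," arXiv:2610.05832, 2026.

[14] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *Journal of the ACM*, 2015.

[15] P. Dütting, T. Ezra, M. Feldman and T. Kesselheim, "Black-box lifting and robustness theorems for multi-agent contracts," arXiv:2511.19358, 2025.

## Appendix

### A. Two inequalities for a single user

Fix a user. Throughout, $D=N\setminus Z$ is the set of refusers. "Above" and "below" refer to the order by score, with ties broken by index. For a function $f(p,s)$ and $j\notin Z$, let
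$$g_j^f(Z)=f\big(\mathrm{rk}_j(Z+j),v_j+q_j\big)-f\big(\mathrm{rk}_j(Z),v_j\big).$$
This expression is linear in $f$. It is nonnegative if $f$ is nonincreasing in $p$ and nondecreasing in $s$. Under Assumption 1, $G_j(Z)=\alpha_j\mathbb E\,g_j^h(Z)$.

A *layer* is a $\{0,1\}$-valued function $\chi$ with these monotonicity properties that vanishes for $p>K$. A CP *wins* at $Z$ if $\chi$ equals 1 at his rank and score, and otherwise he *loses*. $CP_j$ is *pivotal* if he wins at $N$ and loses at $N-j$.

Let $T$ be the set of pivotal CPs, so that $|T|\le K$. A CP who wins at $N$ wins whenever he accepts, since refusals by rivals can only improve his rank.

**Lemma 1.** *For a layer $\chi$, if $D\cap T\neq\emptyset$ then $\sum_{j\in D}g_j^\chi(Z)\ge1$.*

*Proof.* Take $j\in D\cap T$. He wins at $Z+j$, so we are done if he loses at $Z$.

Suppose instead that he wins at $Z$, with rank $p$. He loses at $N-j$ with the same score $v_j$, so his rank there is some $p'>p$. Thus $\chi(p,v_j)=1$ and $\chi(p',v_j)=0$.

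Exactly $p'-p$ rivals are below $j$ at $Z$ and above him at $N-j$. All of them belong to $D$. Let $l$ be the lowest of them at $Z$. At $Z$, he has rank at least $p'$ and score at most $v_j$, so he loses. At $Z+l$ he is above $j$, so he has rank at most $p$ and score at least $v_j$, and he wins. Hence $g_l^\chi(Z)=1$. ∎

**Lemma 2.** *If $f$ has declining stakes, then for every $Z$,*
$$\sum_{j\in D}g_j^f(Z)\ge\sum_{j\in D}g_j^f(N-j).$$

*Proof.* A refuser with $q_j=0$ can be moved to $Z$ without changing either side. So assume $q_j>0$ for all $j\in D$.

Give each $j\in D$ an opening bracket $b_j$ at score $v_j+q_j$ and a closing bracket $a_j$ at score $v_j$. Read from the top down, the brackets form a balanced sequence.

For a bracket $e$ of $CP_j$, with score $s(e)$, let $A(e)$ and $B(e)$ count the rivals of $j$ who are above $e$ at $Z$ and at $N$, respectively. We use two facts.

- $A(e)$ is nondecreasing down the sequence. Indeed, $j$'s own position at $Z$ is never above $e$, so $A(e)$ counts all CPs above $e$ at $Z$.
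- The difference $c(e)=B(e)-A(e)$ counts the other refusers whose two brackets enclose $e$. It is the nesting depth just before $e$ if $e$ opens, and just after $e$ if $e$ closes.

Define
$$L(e)=f\big(A(e)+1,s(e)\big)-f\big(B(e)+1,s(e)\big)=\sum_{i=1}^{c(e)}\sigma\big(A(e)+i,s(e)\big),$$
where $\sigma$ is the stake of $f$. Then $g_j^f(Z)-g_j^f(N-j)=L(b_j)-L(a_j)$.

Now match the brackets by nesting, ignoring which CP owns them. If the opening bracket $e$ is matched to $e'$, then $c(e)=c(e')$, $A(e)\le A(e')$ and $s(e)\ge s(e')$. Declining stakes give $L(e)\ge L(e')$. Summing over the matched pairs proves the claim. ∎

### B. Lower and upper bounds on the guarantee

For $x\in[0,1]^M$, let $\bar G_j(x)$ be the expected gain of $CP_j$ when each rival $i$ accepts independently with probability $x_i$. If all CPs randomize in this way, independence gives
$$\sum_j\frac{(1-x_j)\bar G_j(x)}{\alpha_j}=\mathbb E\sum_{j\in D}\frac{G_j(Z)}{\alpha_j}.\tag{1}$$

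**Lemma 3.** *Suppose nondecreasing functions $\psi_j:[0,1]\to\mathbb R$ satisfy*
$$\sum_j\frac{1-x_j}{\alpha_j}\big(\bar G_j(x)-\psi_j(x_j)\big)\ge0\quad\text{for all }x\in[0,1]^M.\tag{2}$$
*Then, for every $\varepsilon>0$, some scheme with independent fees has universal acceptance as its unique equilibrium and charges each $CP_j$ at least $\int_0^1\psi_j-\varepsilon$ in expectation.*

*Proof.* Give each $CP_j$ an independent uniform signal $i\in\{0,\dots,n-1\}$ and the fee $\psi_j(i/n)-\varepsilon/2$. For large $n$, the expected fees are as claimed.

Take any equilibrium, and let $x_j$ be the overall probability that $CP_j$ accepts. By independence, he expects the gain $\bar G_j(x)$ at every signal.

If $x_j<1$, let $i$ be his lowest signal at which he sometimes refuses. He accepts at all lower signals, so $x_j\ge i/n$. Refusal is optimal at $i$, so
$$\bar G_j(x)\le\psi_j(i/n)-\varepsilon/2<\psi_j(x_j).$$
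Thus every term of (2) with $x_j<1$ is negative, and every other term is zero. It follows that $x_j=1$ for all $j$. The game is finite, so an equilibrium exists. ∎

Recall that $\Phi:2^N\to\mathbb R$ is *supermodular* if $\Phi(Z+j)-\Phi(Z)$ is nondecreasing in $Z\subseteq N-j$.

**Lemma 4.** *Consider a scheme whose signals may also determine the lanes. Suppose that for each lane profile $q$ it uses, there is a supermodular $\Phi_q$ with $\Phi_q(\emptyset)=0$, $\Phi_q(N)\le C$, and*
$$0\le G_j(Z)\le\Phi_q(Z+j)-\Phi_q(Z)\quad\text{for all } Z \text{ and } j\notin Z.$$
*Then some equilibrium has expected total fees at most $C$.*

*Proof.* A *type* is a CP together with one of his signals of positive probability. For a set $Y$ of types, let $Z_Y$ be the random set of CPs whose realized type is in $Y$. Write $P_j$ for the realized fee. Choose $Y$ to maximize
$$\mathbb E\Big[\Phi_q(Z_Y)-\sum_{j\in Z_Y}P_j\Big].$$
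The maximum is nonnegative and $\Phi_q$ is nondecreasing, so $\mathbb E\sum_{j\in Z_Y}P_j\le C$.

Make the types outside $Y$ refuse, and let those in $Y$ play an equilibrium of the remaining finite game. The set of acceptors is then always contained in $Z_Y$.

Consider a type $\tau\notin Y$ of $CP_j$. By supermodularity, his expected gain from accepting is at most
$$\mathbb E\big[\Phi_q(Z_Y+j)-\Phi_q(Z_Y)\mid\tau\big].$$
This is at most his fee, since adding $\tau$ to $Y$ does not increase the objective. We therefore have an equilibrium of the whole game.

Types in $Y$ with a negative fee accept, because gains are nonnegative. The other types in $Y$ pay at most their fee. The expected total is at most $C$. ∎

We will use the following special case. Suppose $n$ CPs are symmetric and all others have zero lanes. Let $\gamma_m$ be the gain of one of the $n$ when $m$ of the others among them accept. If $0\le\gamma_0\le\dots\le\gamma_{n-1}$, the partial sums of this sequence define a supermodular $\Phi$. Hence
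$$\Gamma\le\gamma_0+\dots+\gamma_{n-1},\qquad \Pi=n\gamma_{n-1}.\tag{3}$$

### C. Proof of Theorem 1

*Part 1.* Write $h=\int_0^\infty\chi_u\,du$, where each $\chi_u=\mathbf 1\{h>u\}$ is a layer. Fix a user and a layer $\chi$, and let the CPs accept independently with probabilities $x$. Then
$$\mathbb E_Z\sum_{j\in D}g_j^\chi(Z)\ \ge\ 1-\prod_{j\in T}x_j\ \ge\ \sum_{j\in T}\frac{1-x_j^K}{K}.\tag{4}$$
The first inequality is Lemma 1. The second is the AM–GM inequality, applied to the numbers $x_j^K$ for $j\in T$ together with $K-|T|$ ones.

Integrate (4) over layers and users. The indicator of $j\in T$ integrates to $\pi_j/\alpha_j$. By (1), condition (2) therefore holds with
$$\psi_j(x)=\frac{\pi_j}{K}\big(1+x+\dots+x^{K-1}\big).$$
Since $\int_0^1\psi_j=\pi_jH_K/K$, Lemma 3 completes the proof.

*Part 2: the market.* Let $M=K+1$, $S=1$ and $r=0$. Each user has one uniformly chosen *outsider*, whom it values at $V-2d_0/3$. Its other values are independent and uniform on $[V,V+d_0/6]$. Take $V$ large enough that every user always subscribes to all CPs except its last. Total CP revenue is then $K$.

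Let every lane be $0.9d_0$. Under universal acceptance, each CP earns $K/(K+1)$. A lone refuser is last for every user, since an accepting outsider has score $V+7d_0/30>V+d_0/6$. Thus $\Pi=K$.

*Lump-sum schemes.* Consider arbitrary lanes in $[0,d_0)$, and let $j\notin Z$ with $|Z|=m$. $CP_j$ can gain a user only if he is last at $Z$. This requires him to have the lowest value among the $K+1-m$ refusers. By symmetry,
$$G_j(Z)\le\frac1{K+1-m}.\tag{5}$$
The event counted in (5) includes the event that $j$ is the outsider, which has probability $1/(K+1)$.

Let $\Phi(Z)=\sum_{m=0}^{|Z|-1}\frac1{K+1-m}$. This function is supermodular. There are two cases.

- *Some lane satisfies $q_i\le d_0/3$.* As an outsider, $CP_i$ is last even if he accepts. His bound (5) therefore improves by $1/(K+1)$ for every $Z$. Take $\Phi_q(Z)=\Phi(Z)-\mathbf 1\{i\in Z\}/(K+1)$, which is supermodular.
- *All lanes exceed $d_0/3$.* Under universal acceptance, the outsider scores below $V+d_0/3$ and all other CPs score above it. So $G_j(N-j)\le K/(K+1)$ for every $j$. Take $\Phi_q(Z)=\Phi(Z)-\mathbf 1\{Z=N\}/(K+1)$. Its increments $\frac1{K+1},\dots,\frac12,\frac K{K+1}$ are nondecreasing, so it is supermodular.

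In both cases $\Phi_q(N)=H_{K+1}-\frac1{K+1}=H_K$. Lemma 4 gives the upper bound, and Part 1 gives equality.

*Public per-user rates.* Fix any lanes, and relabel the CPs so that the rates satisfy $\rho_1\ge\dots\ge\rho_{K+1}$. Let $m$ be the largest index with $\rho_m\ge1/m$, or $0$ if there is none. Let CPs $1,\dots,m$ refuse, and let the others play an equilibrium of the remaining game.

If $m\ge1$, each of the first $m$ CPs keeps a user mass of at least $1-1/m$. By accepting, he would net at most $\max\{0,1-\rho_m\}\le1-1/m$. So this is an equilibrium.

Each remaining $CP_j$ pays at most $n_j/j$, where $n_j\le1$ is his user mass. Since $\sum_jn_j=K$, the total is at most $H_K$. ∎

### D. Proof of Theorem 2

*Part 1.* Universal acceptance is an equilibrium at these fees. In any coarse correlated equilibrium, $CP_j$ does not gain by always accepting, so
$$\mathbb E\big[\mathbf 1\{j\in D\}\,(G_j(Z)-\pi_j+\varepsilon)\big]\le0.$$
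Divide by $\alpha_j$ and sum over $j$. Lemma 2, integrated over users, gives $\sum_{j\in D}(G_j(Z)-\pi_j)/\alpha_j\ge0$ for every $Z$. Hence $\varepsilon\,\mathbb E\sum_{j\in D}1/\alpha_j\le0$, and $D$ is empty almost surely.

*Part 2.* The stake fails to be monotone in at least one of its two arguments. In both constructions below, all sizes are 1. There are also $p-1$ further CPs with zero lanes, whose values are so high that they always hold the first $p-1$ ranks.

*Case (a): $\sigma(p,s)<\sigma(p,s')$ for some $s>s'$.* Take two CPs with independent values uniform on $[s',s'+\eta]$ and lanes $s-s'$, where $\eta<s-s'<d_0$. As $\eta\to0$, right-continuity gives
$$\gamma_0\to h(p,s)-\tfrac12\big(h(p,s')+h(p+1,s')\big),$$
$$\gamma_1\to\tfrac12\big(h(p,s)+h(p+1,s)\big)-h(p+1,s').$$
Thus $\gamma_1-\gamma_0\to\frac12\big(\sigma(p,s')-\sigma(p,s)\big)>0$.

*Case (b): $a:=\sigma(p,s)<b:=\sigma(p+1,s)$.* Take three CPs with independent values uniform on $[s,s+\eta]$ and lanes $2\eta$. Among these three, acceptors are above refusers, and the order within each group is uniformly random. As $\eta\to0$,
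$$(\gamma_0,\gamma_1,\gamma_2)\to\Big(\frac{2a+b}3,\ \frac{a+b}2,\ \frac{a+2b}3\Big).\tag{6}$$

In either case the gains are strictly increasing for small $\eta$, so (3) gives $\Gamma<\Pi$. Case (a) forces $p\le K$ and case (b) forces $p+1\le K$. At most $K+1$ CPs are therefore used. ∎

### E. Proof of Theorem 3

Measure CP revenue in units of $S+\lambda r$, so that primary and secondary users are worth $1$ and $\omega$.

*Lower bound.* Let $\chi=\mathbf 1\{p\le2,\ \theta_ps\ge S\}$ be the indicator of a subscription. We can write $h=f+\kappa\chi$, where $f$ has declining stakes:

- If $S>0$, take $\kappa=\omega$ and $f=(1-\omega)\mathbf 1\{p=1,\,s\ge S\}$.
- If $S=0$ and $\omega>\frac12$, take $\kappa=2\omega-1$ and $f=(1-\omega)\max\{3-p,0\}\,\mathbf 1\{s\ge0\}$.
- If $S=0$ and $\omega\le\frac12$, take $\kappa=0$ and $f=h$.

Let $\beta$ be the mass of users with two pivotal CPs for $\chi$. Let $\beta_j$ be the mass of those for whom $j$ is one of the two, so that $\sum_j\beta_j=2\beta$. Each such user contributes $1+\omega$ to $\Pi$, since either of its CPs loses it entirely by refusing alone. Hence $\Pi\ge(1+\omega)\beta$.

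Put $y_j=1-x_j$. If $|T|\le1$, the middle term of (4) equals $\sum_{j\in T}y_j$. If $T=\{i,j\}$, it equals
$$y_i+y_j-y_iy_j\ \ge\ y_i+y_j-\tfrac12(y_i^2+y_j^2).$$
Combine this bound for $\chi$ with Lemma 2 for $f$, and integrate over users. By (1),
$$\sum_jy_j\bar G_j(x)\ge\sum_jy_j\Big(\pi_j-\frac\kappa2\beta_jy_j\Big).$$
Lemma 3 with $\psi_j(x)=\pi_j-\frac\kappa2\beta_j(1-x)$ now yields
$$\Gamma\ge\Pi-\frac{\kappa\beta}2\ge\Big(1-\frac{\kappa}{2+2\omega}\Big)\Pi.$$
This is the claimed value in each case.

*Tightness for $S>0$.* Take $v_1=w-t\xi$ and $v_2=w-t(1-\xi)$ with $\xi$ uniform, and a common lane $q<d_0$. Choose the parameters so that
$$S\le w-t<w<S/\theta_2\le w-t+q.$$
This is possible with $t$ small and $w$ close to $S/\theta_2$.

If neither CP accepts, users single-purchase and each CP earns $\frac12$. If one accepts, he earns $1$ and his rival earns $0$. If both accept, users dual-purchase and each CP earns $\frac{1+\omega}2$. So $\gamma_0=\frac12$ and $\gamma_1=\frac{1+\omega}2$. By (3), $\Gamma\le1+\frac\omega2$ and $\Pi=1+\omega$.

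*Tightness for $S=0$.* If $\omega>\frac12$, use case (b) of Appendix D with $p=1$ and $s>0$. Then (6) holds exactly, with $a=1-\omega$ and $b=\omega$. By (3), $\Gamma\le\frac32$ and $\Pi=1+\omega$. If $\omega\le\frac12$, any market with $\Pi>0$ and only one positive lane has $\Gamma=\Pi$. ∎

### F. Proofs of Corollaries 1 and 2

*Corollary 1.* Write $\ell=t/(M-1)$ and $\bar S=\max_jS_j$, and let $F\ge0$ be the access fee. The conditions of [1] are $V>d_0+\ell+F+\bar S$ and
$$\frac{\bar S}{V-d_0-(\bar S+\ell)/2}<\theta_2<\frac{\min_jS_j}{V-\ell}.$$

Under these conditions, Theorem 3 of [1] shows that the user mass $n_j$ depends only on $CP_j$'s own delay. It also shows that the primary users of $CP_j$ and $CP_{j+1}$ are separated at $\frac{j-1/2}{M-1}+\frac{d_{j+1}-d_j}{2t}$. The conditions force $d_0<\ell$, so the primary users of $CP_j$ are exactly those who rank him first. Hence
$$R_j(Z)=(S_j+\lambda r_j\delta_2)\,n_j+\alpha_j\Pr[\mathrm{rk}_j(Z)=1],\qquad\alpha_j=\lambda r_j(1-\delta_2).$$

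The first term cancels in $G_j(Z)-\pi_j$. If $\alpha_j=0$, acceptance is strictly dominant for $CP_j$, so he accepts almost surely in every coarse correlated equilibrium. For the remaining CPs, the proof of Theorem 2(1) applies with $f=\mathbf 1\{p=1\}$. ∎

*Corollary 2.* By Theorem 2, it suffices to check whether stakes are declining.

1. Under single-purchasing, the only nonzero stake is $\sigma(1,s)=\mathbf 1\{s\ge0\}$, so they are.
2. For ad-funded CPs, $\sigma(p,s)=(\delta_p-\delta_{p+1})\mathbf 1\{s\ge0\}$, where $\delta_p=0$ for $p>K$. Stakes decline exactly when the sequence is convex.
3. If $S>0$ and $K\ge2$, then $\sigma(1,S)=S+\lambda r$ exceeds $\sigma(1,S/\theta_2)=\lambda r(1-\delta_2)$, so they are not. ∎

### G. Proof of Theorem 4

Order the CPs, and charge $CP_j$
$$\min\{G_j(Z):Z\subseteq N-j\text{ contains all predecessors of }j\}-\varepsilon/M.$$
Iterated strict dominance then forces acceptance in that order. It suffices to bound the expected total under a uniformly random order.

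Fix a user, and in Part 1 also a layer. Call $W\subseteq N-j$ a *witness* for $j$ if this user contributes the same amount to $G_j(Z)$ as to $\pi_j$ whenever $W\subseteq Z\subseteq N-j$. All of $W$ precedes $j$ with probability $1/(|W|+1)$. Provided contributions to gains are nonnegative, the expected fee (before the discount) includes at least this fraction of the user's contribution to $\pi_j$.

*Part 1.* List the winners at $N$ from lowest to highest default value as $j_1,\dots,j_n$. If $v_l$ is below $v_j$, then $l$ at $N-l$ has neither a better score nor a better rank than $j$ at $N-j$. The pivotal CPs therefore form an initial segment $j_1,\dots,j_k$.

Let $j=j_i$ be pivotal, and let $c$ be the number of ranks $p$ with $\chi(p,v_j)=1$. He wins whenever he accepts. When he refuses, he loses exactly if at least $c$ rivals are above him, as happens at $N-j$. The top $c$ scores at $N$ are thus at least $v_j$, so their holders win and $c\le n$.

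The $n-i$ CPs $j_{i+1},\dots,j_n$ are above a refusing $j$ whatever they do. We can bring the number of rivals above him up to $c$ by requiring at most $\max\{0,c-(n-i)\}\le i$ further rivals to accept. These rivals form a witness.

The pivotal CPs contribute $k$ to $\Pi$, in units of the common size. Their contribution to the expected fees is at least
$$\sum_{i=1}^k\frac1{i+1}\ge\frac kK\,(H_{K+1}-1).$$
Integrating over layers and users proves Part 1.

*Part 2.* View a list as a matching of CPs to positions, with edge weights $\theta_ps_j-S_j$. An optimal matching has no edge of negative weight, so closing any gaps in its positions gives an optimal list. A CP moved by this operation would have score zero and could be dropped, contradicting uniqueness. The optimal list is therefore also the unique optimal matching.

By revealed preference, raising $s_j$ cannot lower the weight $\theta_p$ assigned to $j$, where an unmatched CP has weight zero. His position weakly improves, so contributions to gains are nonnegative.

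Let $\mu$ and $\mu'$ be the optimal matchings at $N$ and $N-j$. We may assume that $\mu$ matches $j$, since otherwise the user contributes nothing to $\pi_j$.

A component of $\mu\triangle\mu'$ that avoids $j$ has the same weights in both problems. Exchanging it would weakly improve one of the two matchings, contradicting uniqueness. So $\mu\triangle\mu'$ consists of at most one path or cycle.

A CP matched only by $\mu'$ is an endpoint of such a path, with his edge in $\mu'$. There is at most one such CP, because a path with CPs at both ends has even length. Hence the set $W$ of rivals of $j$ matched by $\mu$ or $\mu'$ has at most $(K-1)+1=K$ members.

Suppose $W\subseteq Z\subseteq N-j$. Passing from $N$ to $Z+j$, or from $N-j$ to $Z$, lowers only the scores of unmatched CPs. The optimal matchings remain $\mu$ and $\mu'$. So $W$ is a witness, and the expected total is at least $\Pi/(K+1)-\varepsilon$. ∎
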